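# A Short Proof of the Approximation Guarantee for Size-Constrained Weighted Set Cover

Claude

*Autonomous unpublished manuscript*

***Abstract*—In size-constrained weighted set cover, the goal is a cheapest collection of at most $k$ sets covering a fraction $\hat{s}$ of $n$ elements. The main theorem of Golab, Korn, Li, Saha and Srivastava says that $(1+\epsilon)k$ sets covering $(1-\frac1e)\hat{s}n$ elements can be found at $O(\frac1\epsilon\log k)$ times the optimal cost. We give a two-paragraph proof of a stronger bound, $2(1+\frac1\epsilon)$ times the optimal cost, for all $\epsilon>0$ and all non-negative costs. It uses one greedy rule, with no cost levels and no guessing of the optimum. We also give a short direct proof for the original algorithm, assuming positive costs, an optimum of $k$ sets, and a budget that is raised until a solution is found. This second proof closes a gap in the published argument.**

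## I. INTRODUCTION

In this paper, we revisit *Size-Constrained Weighted Set Cover*, introduced by Golab et al. [1]. An instance consists of $n$ elements, a collection of sets with costs, a size limit $k$ and a coverage fraction $\hat{s}$. A solution must use at most $k$ sets and cover at least $\hat{s}n$ elements, as cheaply as possible. The main result of [1], its Theorem 5, approximates size, coverage and cost simultaneously by an algorithm called *Cheap Max Coverage* (CMC).

### A. Motivation

CMC guesses a budget $B$ and sorts the sets into levels of geometrically decreasing cost. It then runs the greedy maximum coverage heuristic on each level in turn, with a quota of picks per level. The proof in [1] applies the $1-\frac1e$ guarantee of that heuristic to every level, and concludes that the algorithm succeeds once $B$ reaches the optimal cost.

These guarantees cannot be added up, because the picks from one level may take the elements on which a later level depends. Table I gives an example with 32 elements: a grid of five rows and four columns, and twelve further elements in three disjoint blocks.

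TABLE I: An instance with $k=8$ and $\hat{s}=1$

| Sets | Number | Elements in each | Cost of each |
|---|---|---|---|
| Rows | 5 | 4 | 1 |
| Columns | 4 | 5 | 9 |
| Blocks | 3 | 4 | 9 |
| All elements | 1 | 32 | 100 |

The optimum takes the rows and the blocks, at cost 32. With $\epsilon=1$ and $B=32$, the columns and blocks form one level with a quota of four. CMC picks the four columns, after which the rows add nothing. It covers $20<(1-\frac1e)32$ elements.

A complete proof must therefore either account for the interaction between levels or do without levels. Both can be done in a few lines.

### B. Contributions and Organization

Our first contribution is a proof without levels. Among the sets that meet a fixed fraction of the remaining demand, we repeatedly take the most cost-effective one. Theorem 1 shows that this gives the size and coverage bounds of [1] at $2(1+\frac1\epsilon)$ times the optimal cost. A single inequality bounds both the number of sets and their cost. The budget search, the levels, the quotas and the factor $\log k$ all disappear.

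Our second contribution is for readers who want the theorem for CMC itself. Theorem 2 proves it under the conventions of Section IV-B, by following one quantity through the last level only. The two proofs are independent, and neither uses an outside result.

### C. Roadmap

Section II states the problem and the guarantee to be proved. Section III discusses earlier work. Section IV contains the algorithms and proofs, and Section V concludes.

## II. PROBLEM STATEMENT

We are given a finite set $T$ of elements and a collection of subsets of $T$, one of which is $T$ itself. Each set $s$ has a cost $Cost(s)\ge0$. Logarithms are to base 2.

*Definition 1:* Given an integer $k\ge1$ and a fraction $\hat{s}\in(0,1]$, let $R=\hat{s}|T|$. The size-constrained weighted set cover problem asks for at most $k$ sets that cover at least $R$ elements and have minimum total cost.

We write $OPT$ for an optimal solution and $C$ for its cost. Theorem 5 of [1] assumes that $OPT$ has $k$ sets. It asserts that CMC, run with parameters $\epsilon,b>0$, returns at most $(1+\epsilon)k$ sets that cover at least $(1-\frac1e)R$ elements and cost
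$$O\!\left(\tfrac{1+b}{\epsilon}\log k\cdot C\right).$$
This expression vanishes at $k=1$ and tends to zero as $\epsilon\to\infty$, so it has to be read with $k\ge2$ and $\epsilon$ bounded above. Our explicit bounds hold for all $k\geq 1$ and $\epsilon>0$.

During a run of an algorithm, the *marginal benefit set* $MBen(s)$ consists of the elements of $s$ not yet covered. The *remaining demand* $rem$ is $R$ minus the number of elements covered. The coverage goal is thus $rem\le R/e$. Since $OPT$ covers at least $R$ elements, at every moment
$$\sum_{s\in OPT}|MBen(s)|\ \ge\ rem. \tag{1}$$

## III. RELATED WORK

The closest earlier work is [1] itself. Besides CMC, it proposes a heuristic, *Concise Weighted Set Cover* (CWSC), for which it gives no cost guarantee. CWSC picks the most cost-effective set among those with marginal benefit at least $rem/i$, where $i$ is the number of picks left. Our rule is a variant of CWSC, with a fixed denominator, a cap on the benefit and an earlier stop. These changes are what make the analysis possible.

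The ingredients of that analysis are classical. The cost-effectiveness rule was analyzed by Chvátal [2], and capping the benefit at the remaining demand is standard in submodular cover [3]. The geometric decrease of the demand is the argument of Nemhauser, Wolsey and Fisher [4]. Versions for a single budget appear in [5, Lemma 2.1] and [6, Theorem 4.32].

Trade-offs of the form $(1+\epsilon,\,1+\frac1\epsilon)$ go back to Marathe et al. [7], who merge two costs into one and search for the right multiplier. Applying that method to the single-budget greedy algorithm is another natural way to remove the factor $\log k$. It requires the search and a separate treatment of the last set chosen, and our proof needs no search. With continuous relaxation, enumeration and rounding, one can respect a constant number of budgets exactly and obtain a $1-\frac1e-\delta$ fraction of the best coverage, for any fixed $\delta>0$ [8]. We therefore claim simplicity rather than a new approximability threshold.

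Processing groups of sets one after another is the *locally greedy* method, whose general guarantee is $\frac12$ rather than $1-\frac1e$ [9], [10]. From its analysis we borrow the comparison of an unpicked set with the picks from its own group. Setting aside the optimal sets of low cost-effectiveness, as we do for Theorem 2, is familiar from density-threshold algorithms [11].

## IV. ALGORITHMS

### A. Share Greedy

*1) Algorithm Description:* The *share* of a set is the fraction of the remaining demand that it would meet:
$$f(s)=\min\left\{1,\ \frac{|MBen(s)|}{rem}\right\}.$$
Let $m=\lfloor(1+\epsilon)k\rfloor$, and call $s$ *eligible* if $f(s)\ge 1/m$. Figure 1 gives the whole algorithm.

```
Share Greedy:
01 S = ∅;
02 while rem > R/e
03    add to S an eligible set q minimizing Cost(q)/f(q);
04 return S;
```
Fig. 1: Share Greedy Algorithm

On Table I with $\epsilon=1$, it picks the five rows and one block, covering 24 elements at cost 14.

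*2) Analysis:*

**Theorem 1:** For every $k\ge1$, every $\epsilon>0$ and any non-negative costs, Share Greedy returns at most $(1+\epsilon)k$ sets that cover at least $(1-\frac1e)R$ elements and cost at most $2(1+\frac1\epsilon)C$.

*Proof:* In any iteration, the shares of the sets of $OPT$ sum to at least 1, by (1). Since $m\ge k$, one of these sets is eligible, so at most $k-1$ are not. As $m\ge(1+\epsilon)(k-1)$, the eligible sets of $OPT$ have total share at least $1-\frac{k-1}{m}\ge\frac{\epsilon}{1+\epsilon}$. Their total cost is at most $C$, so the chosen set satisfies
$$Cost(q)\le\left(1+\tfrac1\epsilon\right)C\cdot f(q).$$

Every pick covers a new element, so the loop ends, and the coverage goal is then met. Every pick but the last multiplies $rem$ by $1-f(q)\le e^{-f(q)}$ and leaves it above $R/e$. Hence *the shares of these picks sum to less than 1*. Each is at least $1/m$, so there are fewer than $m$ of them, and at most $m$ picks in all. With the last pick the shares sum to less than 2, so the total cost is at most $2(1+\frac1\epsilon)C$. ■

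The algorithm makes at most $m$ passes over the sets. For $k\ge2$ and $\epsilon\le1$ its cost is at most $\frac4\epsilon C$, which is within the bound of [1] for every value of $b$.

### B. Cheap Max Coverage (CMC)

*1) Algorithm Description:* We now turn to the algorithm of [1, Section V-A3]. Let $j\ge0$ be the largest integer with $2^{j+1}-2\le\epsilon k$. A budget $B$ defines the following levels.

- For $i=1,\dots,j$, level $H_i$ holds the sets with cost in $(B/2^i,\,B/2^{i-1}]$ and has quota $2^i$.
- The last level holds the sets with cost in $(0,\,B/2^j]$ and has quota $k$.

A *round* starts with nothing covered and visits the levels in order. In each level it repeatedly picks a set of largest marginal benefit, until the quota is used or no set of the level adds anything. The round *succeeds*, and CMC returns its picks, as soon as $rem\le R/e$. The first budget is the total cost of the $k$ cheapest sets, and each failed round multiplies $B$ by $1+b$.

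We use two conventions. First, costs are positive, since the levels in [1] contain only such sets. Second, rounds continue until one succeeds. The pseudocode in [1] also quits when $B$ exceeds the total cost of all sets, and this exit must be ignored for the theorem to hold. For example, take $k=b=\epsilon=\hat{s}=1$ and $T=\{1,2\}$, with sets $\{1\}$ and $T$ of costs 2 and 5. Budgets 2 and 4 fail, and the exit is taken at budget 8. Ignoring the exit changes no output that the pseudocode does produce.

*2) Analysis:*

**Theorem 2:** Let $\epsilon,b>0$, let all costs be positive, and suppose that $OPT$ has $k$ sets. Then CMC, run until a round succeeds, returns at most $(1+\epsilon)k$ sets that cover at least $(1-\frac1e)R$ elements and cost at most
$$(e-1)(1+b)\left(2\log\left(1+\tfrac{\epsilon k}{2}\right)+\tfrac4\epsilon\right)C.$$

*Proof:* We show that every round with $B\ge(e-1)C$ succeeds. Suppose that one fails, and let $a<(1-\frac1e)R$ be the number of elements covered when its last level begins. From then on, every $s\in H_i$ with $i\le j$ satisfies
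$$|MBen(s)|\le \frac{a}{2^i}\le \frac{a\cdot Cost(s)}{B}.$$
Indeed, marginal benefits only decrease, so either $MBen(s)$ is empty or each of the $2^i$ picks from $H_i$ added at least $|MBen(s)|$ elements.

Every set of $OPT$ lies in some level, and those outside the last level contribute at most $aC/B\le\frac{a}{e-1}$ to (1). Those in the last level therefore contribute at least $d=rem-\frac{a}{e-1}$. So each of the $k$ steps in the last level lowers $d$ by at least $d/k$, where an unused pick counts as a step that adds nothing. Initially $d=R-\frac{ea}{e-1}>0$, so at the end
$$rem-\frac{a}{e-1}\ \le\ \left(1-\frac1k\right)^k\left(R-\frac{ea}{e-1}\right)\ \le\ \frac Re-\frac{a}{e-1}.$$
Thus $rem\le R/e$, a contradiction.

The first budget is positive and at most $C$, so CMC stops with $B\le(e-1)(1+b)C$. It has picked at most $2^{j+1}-2+k\le(1+\epsilon)k$ sets, of total cost at most $(2j+k/2^j)B$. The choice of $j$ gives $2^j\le1+\epsilon k/2$ and $k/2^j<4/\epsilon$. ■

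For $k\ge2$ and bounded $\epsilon$, this cost is $O(\frac{1+b}{\epsilon}\log k\cdot C)$, which is Theorem 5 of [1]. For $\epsilon\le1$ the hidden constant is at most 11.

*3) The Version with $5k$ Sets:* Nothing above depends on this final remark. Theorem 4 of [1] concerns a preliminary version of CMC, which has $\lceil\log k\rceil$ levels with quotas $2^i$, followed by a last level of costs at most $B/k$. It claims $5k$ sets and cost $(1+b)(2\lceil\log k\rceil+1)C$.

Share Greedy with $\epsilon=4$ meets these numbers for $k\ge2$, since it uses at most $5k$ sets and costs at most $2.5C$. For $k=1$, a scan of the sets finds the optimum. For the preliminary CMC itself, the proof of Theorem 2 applies unchanged and gives the claimed cost multiplied by $e-1$. Some extra factor is unavoidable, as an enlarged Table I shows.

Let $p=2^i\ge256$, $k=2p$, $R=2p^2$ and $b<\frac18$. The instance contains $T$ at a prohibitive cost, together with:

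- a grid with $5p/4$ rows of cost 1 and $p$ columns of cost 9;
- $3p/4$ disjoint blocks of $p$ new elements, each of cost 9;
- for each $l=1,\dots,i$, a group of $2^l$ singletons on new elements, each of cost $9p/2^{l-1}$.

Any grid or block element left uncovered must be replaced by a singleton of cost at least 18. So the rows and blocks are optimal, and $C=8p$ is also the first budget.

While $B<9p$, the $p$ picks of level $i$ go to the columns. The round covers at most $\frac54p^2+2p<(1-\frac1e)R$ elements and fails. The first round with $B\ge9p$ has $B<18p$. It buys all the singletons, for $18pi$, and then succeeds in level $i+1$. For large $i$ this exceeds the claimed cost of $8p(1+b)(2i+3)$.

## V. CONCLUSIONS

We gave a short proof of the approximation guarantee for size-constrained weighted set cover, with cost factor $2(1+\frac1\epsilon)$ in place of $O(\frac1\epsilon\log k)$. The proof rests on one fact: the shares of all picks but the last sum to less than 1, and each share pays for both the size and the cost of its pick. We also proved the stated asymptotic bound for CMC itself, for positive costs and with its early exit removed.

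A natural next question is whether an equally simple rule achieves the same coverage with at most $k$ sets and a constant cost factor.
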